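# Admissible Dilation Steps for Discretely Homogeneous Stabilization of Nonlinear Homogeneous Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous control system may be stabilizable by continuous feedback and yet have no continuous homogeneous stabilizer. This paper asks for which $a>0$ it has a continuous stabilizer that is homogeneous with respect to the discrete dilation of step $a$. For planar systems the answer is all or nothing: if some continuous feedback stabilizes the origin locally, then every step is admissible. This yields a necessary and sufficient condition for stabilizability of continuous planar homogeneous systems, affine or not. It also shows that local stabilizability of these systems implies global finite-time, exponential or nearly fixed-time stabilizability, according to the degree. In every dimension $n\ge3$, for possibly non-affine systems with at least two inputs, the sets of admissible steps are exactly the open sets closed under multiplication by positive integers. The gaps are produced by a resonance. They also occur for control-affine systems in $\mathbb R^3$, where they persist under quantized feedback.

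## I. Introduction

A homogeneous stabilizer gives a global result from a design on a sphere. Its convergence rate is fixed by the degree, and it tolerates higher-order terms in the plant [2]–[4]. However, Rosier [5] and Sepulchre and Aeyels [6] showed that *a stabilizable homogeneous system need not have a continuous homogeneous stabilizer.*

The known remedies leave the class of continuous static feedback. Grüne [7] obtains homogeneous feedback that may be discontinuous and is implemented by sampling. In [8], a local stabilizer is turned into a global dynamic one. In the plane, homogeneous stabilizability has been classified for single-input affine polynomial systems [9].

Zhou, Polyakov, Zheng and Nagahara [1] recently introduced *discrete homogeneity*, in which the dilation parameter is restricted to a group $a\mathbb Z$. They showed that this weaker symmetry still provides Lyapunov functions and degree-dependent rates. In their work it is the symmetry that survives when a homogeneous stabilizer is quantized, and the step $a$ is set by the quantizer. If no homogeneous stabilizer is given, two questions arise: 1) *Can discrete homogeneity succeed where continuous homogeneity fails?* 2) *Which steps can be used?* We have not found the second question in the literature. The results are the following.

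1) *Planar systems:* every locally stabilizable planar homogeneous system has a continuous global stabilizer of every prescribed step (Theorem 1). The proof gives a stabilizability criterion that involves no closed-loop trajectories.

2) *Higher dimensions:* for $n\ge3$ and at least two inputs, we characterize the sets of admissible steps of general, possibly non-affine, homogeneous systems (Theorem 2).

3) *Control-affine systems:* in $\mathbb R^3$, with two unconstrained inputs, a step $a_0$ can be admissible while any prescribed compact set avoiding $a_0,2a_0,\dots$ is forbidden, even for quantized feedback (Theorem 3).

The planar proof uses Hopf's secant argument [10] and the mountain-climbing theorem [11], [12]. Lemma 2 is in the spirit of convex integration and holonomic approximation [13], [14], but is proved directly. The obstruction in dimension three is the classical periodic response of a non-resonant oscillator.

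Sections II and III fix the setting, and Section IV gives the general properties of admissible steps. Sections V and VI treat the plane and higher dimensions. Section VII contains examples. The longer proofs are in the Appendix.

*Notations:* $\mathbb N=\{1,2,\dots\}$; $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product; $e_j$ are the coordinate vectors; $\mathbb R^2$ is identified with $\mathbb C$; for $\alpha,\alpha'\in\mathbb C$, $\alpha\sim\alpha'$ means that both are nonzero and their ratio is a positive real number.

## II. Preliminaries on homogeneity

A linear dilation is a group $\mathbf d(s)=e^{sG_{\mathbf d}}$ with $G_{\mathbf d}$ anti-Hurwitz. Its restriction to $s\in a\mathbb Z$ is the discrete dilation of *step* $a$. Choose $P\succ0$ with $PG_{\mathbf d}+G_{\mathbf d}^\top P\succ0$, and let $S=\{x:x^\top Px=1\}$. Then
$$(\theta,\rho)\mapsto x=\mathbf d(\rho)\theta$$
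is a diffeomorphism from $S\times\mathbb R$ onto $\mathbb R^n\setminus\{0\}$. We write $T_a=S\times(\mathbb R/a\mathbb Z)$, which is compact.

Solutions need not be unique, and stability always refers to all solutions.

**Proposition 1** [15], [16]. *If the origin is asymptotically stable for a continuous vector field, then there is a smooth positive definite function, proper on the basin of attraction, whose derivative along the field is negative off the origin. The same holds for the Filippov inclusion of a locally bounded measurable field with a globally asymptotically stable origin.*

## III. Problem formulation

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
It is called *homogeneous* if it satisfies the following standing assumption.

**Assumption 1.** The map $f$ is continuous, $f(0,0)=0$, and there are linear dilations $\mathbf d$ in $\mathbb R^n$ and $\tilde{\mathbf d}$ in $\mathbb R^m$ and a degree $\mu\in\mathbb R$ such that
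$$f(\mathbf d(s)x,\tilde{\mathbf d}(s)u)=e^{\mu s}\mathbf d(s)f(x,u)\qquad\text{for all }s,x,u.$$

The system is *locally stabilizable* if some continuous feedback $u(x)$, defined near the origin, makes the origin asymptotically stable.

**Definition 1.** A feedback *has step* $a>0$ if $u(\mathbf d(a)x)=\tilde{\mathbf d}(a)u(x)$ for all $x$. It is *homogeneous* if it has every step. The step $a$ is *admissible* if some continuous feedback of step $a$ makes the origin globally asymptotically stable. The set of admissible steps is denoted by $\mathcal A$.

A feedback of step $a$ makes the closed loop discretely homogeneous in the sense of [1]. Our objectives are:

- to relate $\mathcal A$ to ordinary stabilizability in the plane;
- to determine, for each $n\ge2$, which sets occur as $\mathcal A$.

## IV. Admissible steps of a discrete dilation

Substitute $x=\mathbf d(\rho)\theta$ and $u=\tilde{\mathbf d}(\rho)v$. After division by the positive factor $e^{\mu\rho}$, system (1) becomes
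$$(\dot\theta,\dot\rho)=F(\theta,v), \tag{2}$$
where $F$ is continuous and independent of $\rho$. Continuous feedbacks of step $a$ correspond to continuous maps $v:T_a\to\mathbb R^m$. Continuity at $x=0$ is automatic because $v$ is bounded.

**Definition 2.** A *certificate of step $a$* consists of a continuous $v:T_a\to\mathbb R^m$ and a smooth $h:T_a\to\mathbb R$ such that $W=\rho+h$ satisfies
$$dW\cdot F(\theta,v(\theta,\rho))<0\quad\text{on }T_a. \tag{3}$$

The next lemma is a logarithmic form of [1, Theorem 2].

**Lemma 1.** *A step is admissible if and only if it has a certificate. In that case $v$ can be taken smooth, and the closed loop is globally finite-time stable for $\mu<0$, exponentially stable in the homogeneous norm $e^\rho$ for $\mu=0$, and nearly fixed-time stable for $\mu>0$.*

*Proof.* Given a certificate, $V=e^W$ extends to a continuous, proper, positive definite function. By compactness, $\dot V\le-cV^{1+\mu}$ off the origin for some $c>0$. This gives stability and the rates. Inequality (3) survives a uniformly small change of $v$, so $v$ may be smoothed.

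Conversely, let $V_0$ be given by Proposition 1. Take a smooth nondecreasing $\chi$, equal to $0$ near $0$ and to $1$ near $+\infty$, with $\chi'>0$ on $V_0(S\times[0,a])$. The sum
$$W(\theta,\rho)=a\sum_{k\in\mathbb Z}\big[\chi(V_0(\theta,\rho+ka))-\mathbf 1_{k\ge0}\big] \tag{4}$$
is locally finite, and $W(\theta,\rho+a)=W(\theta,\rho)+a$. Along the periodic closed loop, every term has a nonpositive derivative and at least one has a negative derivative. ∎

**Proposition 2.** *The set $\mathcal A$ is open, and $k\mathcal A\subset\mathcal A$ for all $k\in\mathbb N$.*

*Proof.* A feedback of step $a$ has step $ka$. If $(v,h)$ is a certificate of step $a$, then $v(\theta,\tau\rho)$ and $h(\theta,\tau\rho)$ have period $a/\tau$. The only change in (3) is that $\partial_\rho h$ is multiplied by $\tau$. Hence (3) persists for $\tau$ near $1$. ∎

The set $\mathcal A$ also governs quantized feedback.

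**Proposition 3.**

- *If $a\in\mathcal A$, then (1) is globally stabilized in the Filippov sense by $u\circ\mathfrak q$, where $u$ has step $a$ and the quantizer $\mathfrak q$ commutes with $\mathbf d(a)$ and has finitely many cells per period.*
- *If $f$ is affine in $u$, and a locally bounded measurable feedback of step $a$ stabilizes (1) globally in the Filippov sense, then $a\in\mathcal A$.*

*Proof.* For the first claim, which follows the idea of [1], partition $T_a$ into finitely many small cells and choose a seed in each. The normalized control changes uniformly little. Thus (3) holds with a uniform margin and passes to the Filippov set.

For the second claim, (4) gives a function $W$ that decreases strictly along the Filippov inclusion. The Filippov set lies in the affine space $F(\theta,\mathbb R^m)$, so at each point some $v$ satisfies (3). This condition is open, and convex in $v$. A partition of unity on $T_a$ therefore gives a certificate. ∎

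## V. Discretely homogeneous stabilization in the plane

Let $n=2$. Identify $S$ with $\mathbb R/2\pi\mathbb Z$, and use the flat coordinate $\theta+i\rho$. Both $F$ and gradients are then complex numbers.

**Theorem 1.** *For a planar homogeneous system (1), the following are equivalent.*

*(i) The system is locally stabilizable.*

*(ii) Some step is admissible.*

*(iii) Every step is admissible.*

*(iv) There are a smooth function $W_0=\rho-h_0(\theta)$, a compact interval $I$, and continuous maps $v_0:S\times I\to\mathbb R^m$ and $\phi:S\times I\to\mathbb R$ such that, for all $\theta$,*
$$-F(\theta,v_0(\theta,\sigma))\sim e^{i\phi(\theta,\sigma)}\nabla W_0(\theta)\quad(\sigma\in I),\qquad \min_{\sigma\in I}|\phi(\theta,\sigma)|<\frac\pi2 . \tag{5}$$

See Appendix B for the proof.

Condition (iv) says that $e^{W_0}$ is a homogeneous control Lyapunov function whose decreasing controls can be joined, without winding, through controls that create no equilibrium. A continuous choice $\sigma(\theta)$ with $|\phi|<\pi/2$ would give a homogeneous stabilizer, but no such choice is required. Between the good values of $\sigma$, the velocity may turn through an arbitrarily large angle and back.

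If $f$ is affine in $u$, then (iv) and a partition of unity already give a homogeneous stabilizer. For non-affine systems this fails (Example 1).

**Corollary 1.** *Let a planar homogeneous system (1) be locally stabilizable. Then:*

- *it is globally stabilizable, with the rates of Lemma 1, by a continuous static feedback that is smooth off the origin;*
- *every continuous system $\dot x=\hat f(x,u)$ with $\hat f(0,0)=0$ and*
$$e^{-\mu s}\mathbf d(-s)\hat f(\mathbf d(s)x,\tilde{\mathbf d}(s)u)\to f(x,u)\quad\text{locally uniformly as }s\to-\infty$$
*is locally stabilizable.*

*Proof.* Theorem 1 and Lemma 1 give a certificate and the first claim. Since (3) has a uniform margin, it holds for $\hat f$ when $\rho$ is sufficiently negative. ∎

Thus, in the plane, the approximation principle of [2], [3] holds without assuming a homogeneous stabilizer.

The main step toward Theorem 1 is to make the gradient of a Lyapunov function follow the large turns of the velocity. Let $Y=[\theta',\theta'']\times(\mathbb R/a\mathbb Z)$ be an annulus. A *crossing* is a path in $Y$ joining its two boundary circles. A *barrier* is a compact subset of the interior of $Y$ that meets every crossing.

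**Lemma 2.** *Let $p:Y\to\mathbb C\setminus\{0\}$ be smooth, let $\zeta:[0,1]\to\mathbb R$ be continuous with $\zeta(0)=0$, and let $0<\eta<1$. There are a smooth $g:Y\to\mathbb R$ and continuous $\kappa:Y\to\mathbb R$ and $\lambda:Y\to[0,1]$, all vanishing near $\partial Y$, such that $\{\lambda=1\}$ is a barrier and*
$$p+\nabla g\sim e^{i\kappa}p,\qquad|\kappa-\zeta\circ\lambda|<\eta . \tag{6}$$

See Appendix A for the proof. The function $g$ oscillates in $\rho$. Discrete homogeneity allows this and continuous homogeneity does not.

## VI. Resonant steps in higher dimensions

From dimension three on, Proposition 2 is the only restriction.

**Theorem 2.** *Let $n\ge3$ and $m\ge2$. A set $A\subset(0,\infty)$ is the set of admissible steps of some homogeneous system (1) if and only if $A$ is open and $kA\subset A$ for all $k\in\mathbb N$. The system can be chosen globally Lipschitz and of degree $0$ for the standard dilations.*

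### A. A homogeneous resonator

Let $S$ be the unit sphere of $\mathbb R^3$, and regard $\mathbb R^2$ as the horizontal plane. Fix $a_0,\epsilon>0$ and put
$$\omega=\frac{2\pi}{a_0},\qquad Jx=(-x_2,x_1,0),\qquad \Pi_\theta=I_3-\theta\theta^\top,\qquad b(\theta)=2\theta_3^2-1 .$$
Consider the system of the form (2)
$$\dot\rho=b(\theta),\qquad\dot\theta=\omega b(\theta)J\theta+\epsilon\Pi_\theta v,\qquad v\in\mathbb R^2,\ |v|\le1. \tag{7}$$
Near the poles the state grows, and it makes one turn while $\rho$ increases by $a_0$. A weak control must be resonant with this rotation to expel every trajectory from that region.

**Lemma 3.** *System (7) has a certificate of step $a_0$ with $|v|\equiv1$. If it has a certificate of step $a$ with $|v|\le1$, then*
$$\Big|\frac1{a_0}-\frac ka\Big|<\epsilon\quad\text{for some integer }k\ge0. \tag{8}$$

*Proof.* Let $E(\rho)=e^{\omega\rho J}e_1$ and $y=\langle\theta,E\rangle$. Since $J$ is skew, the rotation terms cancel in $\dot y$. With $v=E$ we get $\dot y=\epsilon(1-y^2)\ge\epsilon\theta_3^2$. Hence $W=\rho-2y/\epsilon$ satisfies $\dot W\le-1$.

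For the second claim, use the coordinate $z=(\theta_1+i\theta_2)/\theta_3$ on the cap
$$\mathcal C=\{\theta_3>0,\ |z|\le1/2\}.$$
There $b=(1-|z|^2)/(1+|z|^2)>0$, so $\rho$ can serve as time:
$$\frac{dz}{d\rho}=i\omega z+r(z,\rho),\qquad r=\epsilon\,\frac{(1+|z|^2)^{3/2}}{1-|z|^2}\,v .$$
The forcing $r$ is continuous, $a$-periodic in $\rho$, and bounded by $2\epsilon$.

Suppose that $|\sin(\omega a/2)|\ge2\epsilon a$. Then the operator
$$z\mapsto\frac1{1-e^{i\omega a}}\int_{\rho-a}^{\rho}e^{i\omega(\rho-t)}r(z(t),t)\,dt$$
is a continuous compact self-map of the set of continuous $a$-periodic functions with $|z|\le1/2$. Schauder's theorem gives an $a$-periodic solution. Along it, $W$ increases by $a$ in each period, contradicting (3).

Therefore $|\sin(\pi a/a_0)|<2\epsilon a$. If $k$ is an integer nearest to $a/a_0$, the left side is at least $2|a/a_0-k|$. This gives (8). ∎

### B. Prescribing the admissible steps

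*Proof of Theorem 2.* Necessity is Proposition 2. The empty set is realized by $\dot x=x$. Let $A\ne\emptyset$, and first take $n=3$ and $m=2$.

For $a_0\in A$, choose $\epsilon<1/a_0$ so small that every $a>0$ with $|1/a-1/a_0|<\epsilon$ lies in $A$. Let $A(a_0)$ be the set of steps for which (7) has a certificate with $|v|\equiv1$. It contains $a_0$ by Lemma 3, and it is open by the proof of Proposition 2.

If $a\in A(a_0)$, then (8) holds with $k\ge1$. Thus $a/k\in A$, and so $a\in A$. By the Lindelöf property, $A=\bigcup_{j\in\mathbb N}A(a_j)$ for some sequence $a_j\in A$. Let $\omega_j,\epsilon_j$ be the corresponding parameters.

Take disjoint nonempty open intervals $I_j\subset(1,2)$ and smooth functions $\chi_j\ge0$ that are positive exactly on $I_j$. With $\theta=x/|x|$, define
$$f(x,u)=|x|\sum_{j}c_j\,\chi_j\Big(\frac{|u|}{|x|}\Big)\Big[b(\theta)(\theta+\omega_jJ\theta)+\epsilon_j\Pi_\theta\frac u{|u|}\Big],$$
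and let $f=0$ if $x=0$ or $u=0$. Choose $c_j>0$ so that the $j$th term has $C^j$ norm at most $2^{-j}$ on the unit sphere of $\mathbb R^5$. Then $f$ is smooth off $(0,0)$ and $f(tx,tu)=tf(x,u)$ for $t>0$. Hence $f$ is globally Lipschitz.

Under a certificate the closed-loop field does not vanish, so $|v|$ takes values in $\bigcup_jI_j$. Since $T_a$ is connected, these values lie in a single $I_j$. The closed loop is then a positive multiple of the $j$th system (7) with control $v/|v|$, so $a\in A(a_j)$. Conversely, a certificate for that system with $|v|\equiv1$ becomes a certificate for $f$ when $v$ is multiplied by a constant in $I_j$. Thus $\mathcal A=A$.

For $n>3$, append states with $\dot x_l=-x_l$, $l\ge4$. A stabilizer of the three-dimensional system stabilizes the extended one, and a stabilizer of the extended system restricts to the invariant subspace $\mathbb R^3$. For $m>2$, leave the extra inputs unused. ∎

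### C. Control-affine systems

The construction above is not affine in $u$. Gaps nevertheless occur for control-affine systems, the class considered in [1].

**Theorem 3.** *Let $a_0>0$, and let $Z\subset[0,\infty)$ be compact and disjoint from $a_0\mathbb N$. There is a homogeneous system*
$$\dot x=f_0(x)+u_1f_1(x)+u_2f_2(x),\qquad x\in\mathbb R^3,\ u\in\mathbb R^2,$$
*with $C^1$ coefficients, such that $a_0\in\mathcal A$ and $\mathcal A\cap Z=\emptyset$. No locally bounded measurable feedback with a step in $Z$ stabilizes it globally in the Filippov sense.*

See Appendix C for the proof.

**Remark 1.** Theorem 3 does not say that fine quantization is harmful: a stabilizer of step $a_0$ can be quantized as finely as desired. What is impossible is a stable closed loop whose *symmetry* has a step in $Z$, however many cells are used.

## VII. Examples

**Example 1** (every step, but no homogeneous stabilizer). With $z=x_1+ix_2$ and $u\in\mathbb R$, let
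$$\dot z=-z\Big(|z|^3+4i\big(u^3-3(u+x_1)|z|^2\big)\Big)^3 .$$
Here $-F=i(1-4iq)^3$, where $q=v^3-3v-3\cos\theta$. Condition (iv) holds with $h_0=0$, $v_0=\sigma\in[-3,3]$ and $\phi=-3\arctan4q$. Hence every step is admissible.

Suppose that a continuous homogeneous feedback $v(\theta)$ stabilizes the system. If $|\phi|=\pi$ somewhere, a solution escapes along a ray. If $|\phi|>\pi$ everywhere, then $\dot\rho>0$. So $|\phi|<\pi$ everywhere, which gives $|q|<1/2$. It follows that $v(0)>2$ and $v(\pi)<-2$. There are then $0<\theta'<\theta''<\pi$ with $v(\theta')=1$ and $v(\theta'')=-1$. Now $|q|<1/2$ forces $\cos\theta'<0<\cos\theta''$, which is impossible.

**Example 2** (a polynomial system with gaps). For $x\in\mathbb R^3$ and horizontal $u\in\mathbb R^2$, let
$$\dot x=(|x|^2+|u|^2)(2x_3^2-|x|^2)(x+2\pi Jx)+\tfrac15|x|^2\big(|x|^2u-\langle u,x\rangle x\big).$$
This is a positive multiple of (7) with $a_0=1$, $\epsilon=1/10$ and control $2|x|u/(|x|^2+|u|^2)$. By Lemmas 1 and 3, the feedback
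$$u=|x|\big(\cos(2\pi\ln|x|),\ \sin(2\pi\ln|x|)\big)$$
makes it globally nearly fixed-time stable. So the steps $1,2,3,\dots$ are admissible. By (8), no step in
$$\big(0,\tfrac{10}{11}\big]\cup\big[\tfrac{10}9,\tfrac{20}{11}\big]\cup\big[\tfrac{20}9,\tfrac{30}{11}\big]$$
is admissible.

## VIII. Conclusion

In the plane, discrete homogeneity closes the gap between stabilizability and homogeneous stabilizability, and the step can be chosen freely. From dimension three on, the step is a real design constraint: for general systems with two inputs, every open set closed under integer multiples occurs as the set of admissible steps.

The planar construction is an existence proof and gives no useful bound on the derivatives of the feedback. We have not characterized the possible step sets within the control-affine class or the single-input class for $n\ge3$.

## References

[1] Y. Zhou, A. Polyakov, G. Zheng, and M. Nagahara. Discrete homogeneity and quantizer design for nonlinear homogeneous control systems. arXiv:2601.05526, 2026.

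[2] H. Hermes. Nilpotent and high-order approximations of vector field systems. *SIAM Review*, 33:238–264, 1991.

[3] L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. *Systems Control Lett.*, 19:467–473, 1992.

[4] S. P. Bhat and D. S. Bernstein. Geometric homogeneity with applications to finite-time stability. *Math. Control Signals Systems*, 17:101–127, 2005.

[5] L. Rosier. *Étude de quelques problèmes de stabilisation.* PhD thesis, ENS Cachan, 1993.

[6] R. Sepulchre and D. Aeyels. Stabilizability does not imply homogeneous stabilizability for controllable homogeneous systems. *SIAM J. Control Optim.*, 34:1798–1813, 1996.

[7] L. Grüne. Homogeneous state feedback stabilization of homogeneous systems. *SIAM J. Control Optim.*, 38:1288–1308, 2000.

[8] Two global stabilizability results for homogeneous systems from a local stabilizability assumption. Technical note, HAL hal-00433119.

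[9] H. Jerbi, T. Kharrat, and K. Sioud. Stabilization of homogeneous polynomial systems in the plane. *Kybernetika*, 52:131–152, 2016.

[10] H. Hopf. Über die Drehung der Tangenten und Sehnen ebener Kurven. *Compositio Math.*, 2:50–62, 1935.

[11] J. V. Whittaker. A mountain-climbing problem. *Canad. J. Math.*, 18:873–882, 1966.

[12] J. E. Goodman, J. Pach, and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly*, 96:494–510, 1989.

[13] Y. Eliashberg and N. Mishachev. *Introduction to the h-Principle.* AMS, 2002.

[14] D. Álvarez-Gavela. Refinements of the holonomic approximation lemma. arXiv:1605.07258.

[15] J. Kurzweil. On the inversion of Ljapunov's second theorem on stability of motion. *Amer. Math. Soc. Transl. (2)*, 24:19–77, 1963.

[16] F. H. Clarke, Y. S. Ledyaev, and R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations*, 149:69–114, 1998.

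## Appendix

### A. Proof of Lemma 2

We first produce a small turn whose size does not depend on $p$ or on the space available.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $\beta\in(0,\eta)$, depending only on $\eta$ and $a$, with the following property. Let $p:Y\to\mathbb C\setminus\{0\}$ be smooth, let $O\subset\operatorname{int}Y$ be an open neighborhood of a barrier $K$, and fix a sign $\pm$. Then there is $g\in C_c^\infty(O)$ such that $|\nabla g|<|p|\sin\eta$ and every crossing contains a point where*
$$\pm\arg(1+\nabla g/p)>\beta .$$

*Proof.* Let $n_1=(1,0)$, $n_2=(0,1/a)$, $n_3=n_1+n_2$, and $C=\sum_k|n_k|^2$. No two of these vectors are parallel. Hence there is $c\in(0,C)$ such that each unit vector $e$ satisfies
$$\langle n_k,e\rangle^2>3c \tag{9}$$
for at least two indices $k$. Choose a smooth $1$-periodic function $B$ with $B'(0)=1$ and $-c/C\le B'\le1$. Put
$$t=\frac{\sin\eta}{2C},\qquad\beta=\arctan\frac{tc}2 .$$

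Let $e=ip/|p|$. Take $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. For $N\in\mathbb N$ and $q=(\theta,\rho)$, set
$$g(q)=\pm\frac tN\,\chi\,|p|\sum_k\langle n_k,e\rangle\,B(N\langle n_k,q\rangle).$$
This function is $a$-periodic in $\rho$, and uniformly on $Y$,
$$\nabla g=\pm t\chi|p|\sum_k\langle n_k,e\rangle B'(N\langle n_k,q\rangle)\,n_k+O(1/N).$$
For large $N$ this gives $|\nabla g|<|p|\sin\eta$. It also gives
$$\pm\operatorname{Im}(\nabla g/p)=t\chi\sum_k\langle n_k,e\rangle^2B'(N\langle n_k,q\rangle)+O(1/N). \tag{10}$$

By compactness there is a radius $R>0$, independent of $N$, with the following property. Each disc of radius $R$ centered on $K$ is embedded in $\{\chi=1\}$, and two fixed indices satisfy (9) throughout it. For these two indices, the lines $N\langle n_k,q\rangle\in\mathbb Z$ cut the disc into pieces of diameter $O(1/N)$.

A crossing passes through the center of such a disc and leaves the disc. For large $N$ it therefore meets one of these lines inside the disc. At that point, (10) is at least $t(3c-c)-O(1/N)>tc$. Since $0<\operatorname{Re}(1+\nabla g/p)<2$, the claim follows. ∎

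To prove Lemma 2, take $\beta<\eta/2$ from Lemma 4 applied with $\eta/2$. Choose $0=t_0<\dots<t_M=1$ such that $\zeta$ oscillates by less than $\beta/2$ on each $[t_k,t_{k+1}]$. We construct $g_k,\kappa_k,\lambda_k$, vanishing near $\partial Y$ and satisfying (6), and a barrier $K_k$ such that
$$0\le\lambda_k\le t_k,\qquad\lambda_k=t_k\ \text{near }K_k,\qquad\kappa_k=\zeta(t_k)\ \text{on }K_k .$$
For $k=0$, take the zero functions and the middle circle of $Y$.

Given the data at stage $k$, let $d=\zeta(t_{k+1})-\zeta(t_k)$. Choose an open $O\supset K_k$ with $\overline O\subset\operatorname{int}Y$ such that, on $\overline O$, $\lambda_k=t_k$ and $|\kappa_k-\zeta(t_k)|<\beta/2$. If $d\neq0$, require also $|\kappa_k-\zeta(t_k)|<|d|$ there.

**The new barrier.** If $d=0$, keep $g_k$, $\kappa_k$ and $K_k$. Suppose $d>0$, the case $d<0$ being symmetric. Apply Lemma 4 to $p_k=p+\nabla g_k$ with the sign $+$, and set
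$$g_{k+1}=g_k+g,\qquad\kappa_{k+1}=\kappa_k+\arg(1+\nabla g/p_k),$$
$$K_{k+1}=\{q\in\overline O:\kappa_{k+1}(q)=\zeta(t_{k+1})\}.$$
On $\partial O$ we have $\kappa_{k+1}=\kappa_k<\zeta(t_{k+1})$, so $K_{k+1}$ is a compact subset of $O$. Every crossing has a point in $O$ where
$$\kappa_{k+1}>\zeta(t_k)+\beta/2>\zeta(t_{k+1}).$$
Following the crossing from that point until it first reaches $\partial O$, we meet $K_{k+1}$. Thus $K_{k+1}$ is a barrier.

**The new parameter.** Put $\lambda_{k+1}=\lambda_k+(t_{k+1}-t_k)\chi$, where $\chi$ is a cutoff with values in $[0,1]$, supported in $O$ and equal to $1$ near $K_{k+1}$. Nothing changes outside $O$. Inside $O$,
$$|\kappa_{k+1}-\zeta\circ\lambda_{k+1}|<\eta/2+\beta/2+\beta/2<\eta .$$
This completes the induction, and the data at stage $M$ prove the lemma. ∎

### B. Proof of Theorem 1

The implications (iii)⇒(ii)⇒(i) are immediate.

**(i)⇒(iv).** Write the local stabilizer as $v_0(\theta,\rho)$, and take a Lyapunov function from Proposition 1. A component of a small level set is a smooth Jordan curve transverse to the closed loop. The field has index one along it, so the curve surrounds an equilibrium, which can only be the origin. Solutions cross it inward, because they converge to the origin.

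If the level is small enough, the curve lies in a compact band $S\times I$ on which $F(\theta,v_0(\theta,\rho))\ne0$. Lift it to a regular injective curve $\gamma:\mathbb R\to\mathbb C$ with $\gamma(t+1)=\gamma(t)+2\pi$.

*Step 1: the tangent angle at visible points.* For $s\le t$, let $\Theta(s,t)$ be a continuous argument of $\gamma(t)-\gamma(s)$, understood as an argument of $\gamma'(t)$ when $s=t$. Normalize it by $\Theta(s,s+1)=0$. Then $\tau(t)=\Theta(t,t)$ is $1$-periodic.

Call $\gamma(t)$ *visible* if no point of the curve lies vertically above it. In that case $\Theta(t,t')\ne\pi/2$ for $t'>t$, and $\Theta(s,t)\ne-\pi/2$ for $s<t$. By the normalization, $\Theta(t,t')<\pi/2$ and $\Theta(s,t)>-\pi/2$. Hence
$$|\tau|\le\pi/2\quad\text{at visible points}. \tag{11}$$

*Step 2: the angle of the field.* At a highest point of the curve, $\tau=0$ and the field has a negative vertical component. By transversality, $\langle-F,ie^{i\tau}\rangle>0$ along the whole curve. We can therefore choose a continuous $\psi$ on $\mathbb R\times I$ and $\delta\in(0,\pi/4)$ such that
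$$-F(\theta,v_0(\theta,\sigma))\sim ie^{i\psi(\theta,\sigma)},\qquad|\psi(\gamma(t))-\tau(t)|\le\pi/2-2\delta. \tag{12}$$
The difference $\psi(\theta+2\pi,\sigma)-\psi(\theta,\sigma)$ is a constant multiple of $2\pi$, and (12) forces it to be zero.

Let $\psi_-(\theta)$ and $\psi_+(\theta)$ be the minimum and maximum of $\psi(\theta,\cdot)$ on $I$. They are continuous and periodic. Every vertical line contains a visible point, so (11) and (12) give
$$\psi_+\ge-\pi+2\delta,\qquad\psi_-\le\pi-2\delta. \tag{13}$$

*Step 3: construction of $h_0$.* Call a continuous periodic function $\xi$ *feasible* if
$$\psi_--\pi/2<\arctan\xi<\psi_++\pi/2 .$$
By (13), this confines $\arctan\xi$ to a nonempty open interval with continuous endpoints. So feasible functions exist, and they form a convex set.

We claim that some feasible function has positive mean. If $\psi_+>0$ on some arc, a feasible function can be increased arbitrarily there. Otherwise $\psi_+\le0$, and by (13) the function
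$$\xi=\tan(\psi_++\pi/2-\delta)$$
is finite and feasible. Suppose its mean $\bar\xi$ is at most $0$. Let $H$ be periodic with $H'=\xi-\bar\xi\ge\xi$. A point of the curve that maximizes $\rho-H(\theta)$ is visible, and the tangent there has slope $H'$. By (11),
$$\tau=\arctan H'\ge\psi_++\pi/2-\delta$$
at that point. This contradicts (12) and proves the claim.

Symmetrically, some feasible function has negative mean. A convex combination followed by mollification gives a smooth feasible function of mean zero. Write it as $h_0'$ with $h_0$ periodic.

Since $\nabla W_0=i(1+ih_0')$, the function $\phi=\psi-\arctan h_0'$ satisfies the first part of (5). The second part follows from feasibility, because $\psi(\theta,I)=[\psi_-(\theta),\psi_+(\theta)]$.

**(iv)⇒(iii).** Fix $a>0$. It suffices to find on $T_a$ a smooth $g$, a continuous $\kappa$ and a continuous $I$-valued $\sigma$ such that
$$\nabla(W_0+g)\sim e^{i\kappa}\nabla W_0,\qquad|\phi(\theta,\sigma)-\kappa|<\pi/2 . \tag{14}$$
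Then $W=W_0+g$ and $v=v_0(\theta,\sigma)$ satisfy (3).

*Step 1: reduction to junctions.* By (5), the circle can be divided into finitely many closed arcs, on each of which a constant $\sigma$ gives $|\phi|<\pi/2$. Away from their endpoints we use these constants and $g=\kappa=0$.

Consider an endpoint $\theta^*$, with constants $\sigma'$ on its left and $\sigma''$ on its right. For $s\in[0,1]$ put
$$\sigma_s=(1-s)\sigma'+s\sigma'',\qquad\varphi(s)=\phi(\theta^*,\sigma_s).$$
Choose $c$ with $\max\{|\varphi(0)|,|\varphi(1)|\}<c<\pi/2$, and let $\eta=(\pi/2-c)/3$. Choose a short closed arc $\Gamma$ around $\theta^*$ such that
$$|\phi(\theta,\sigma_s)-\varphi(s)|<\eta\qquad(\theta\in\Gamma,\ s\in[0,1]).$$
The arcs for different endpoints are taken disjoint. We define $\sigma=\sigma_s$ over $\Gamma$ by constructing a function $s$ that passes from $0$ on the left to $1$ on the right.

Only finitely many components of $\{|\varphi|>c\}$ meet the compact set $\{|\varphi|\ge c+\eta\}$. Hence $[0,1]$ splits into finitely many consecutive intervals $[s',s'']$ of two kinds:

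- *low intervals*, on which $|\varphi|<c+\eta$;
- *mountains*, on which $\varphi\ge c$ or $\varphi\le-c$, with equality at both ends.

Split $\Gamma\times(\mathbb R/a\mathbb Z)$ into the same number of consecutive annuli $Y$. On each, $s$ will equal $s'$ on the left circle and $s''$ on the right circle, while $g$ and $\kappa$ will vanish near $\partial Y$. The pieces then fit together.

For a low interval, take $g=\kappa=0$ and $s$ affine in $\theta$. Then $|\phi|<c+2\eta$, so (14) holds.

*Step 2: crossing a mountain.* Suppose $\varphi\ge c$, the other case being symmetric. The mountain-climbing theorem [11], [12] states the following. If $\alpha_1,\alpha_2:[0,1]\to[0,1]$ are continuous, piecewise linear and fix $0$ and $1$, then there are continuous $\pi_1,\pi_2:[0,1]\to[0,1]$ that fix $0$ and $1$ and satisfy $\alpha_1\circ\pi_1=\alpha_2\circ\pi_2$.

Apply it, after rescaling, to the two sides of a highest point of a fine piecewise linear interpolant of $\varphi$. This gives continuous $\ell,r:[0,1]\to[s',s'']$ with
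$$\ell(0)=s',\qquad r(0)=s'',\qquad\ell(1)=r(1),\qquad|\varphi\circ\ell-\varphi\circ r|<\eta .$$
Now apply Lemma 2 with $p=\nabla W_0$ and $\zeta=\varphi\circ\ell-c$.

Let $U$ be the component of $\{\lambda<1\}$ that contains the left circle. It is open in $Y$ and path connected. It misses the right circle, because $\{\lambda=1\}$ is a barrier. Define
$$s=\ell\circ\lambda\ \text{ on }U,\qquad s=r\circ\lambda\ \text{ on }Y\setminus U .$$
On the boundary of $U$ relative to $Y$ we have $\lambda=1$. Hence $s$ is continuous, and it has the required values on the two circles. Finally,
$$|\phi(\theta,\sigma_s)-\kappa|\le|\phi(\theta,\sigma_s)-\varphi(s)|+|\varphi(s)-\varphi(\ell(\lambda))|+c+|\zeta(\lambda)-\kappa|<c+3\eta=\frac\pi2 .$$
Thus (14) holds on all of $T_a$. ∎

### C. Proof of Theorem 3

We keep the notation of Section VI-A. The bound on the input is replaced by letting the input act, inside the cap $\mathcal C$, only on small discs.

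For $\delta>0$, let
$$Q_k=\{|z-(4k+1)\delta|<3\delta/2\},\qquad k\in\mathbb Z.$$
Their closures are disjoint. For each $R\ge0$, at least one of the points $\pm R$ lies in $Q=\bigcup_kQ_k$. Choose smooth $\gamma_1,\gamma_2\ge0$ on $S$, positive exactly on $(S\setminus\mathcal C)\cup Q$ and on $S\setminus\mathcal C$, respectively. With $\theta=x/|x|$, set
$$f_0=|x|^2b(\theta)(x+\omega Jx),\qquad f_j=|x|^2\gamma_j(\theta)\Pi_\theta e_j,\quad j=1,2.$$
These fields extend by zero to $C^1$ fields. The system has degree $2$ for the standard dilations, and its form (2) is
$$\dot\rho=b,\qquad\dot\theta=\omega bJ\theta+\sum_j\gamma_jv_j\Pi_\theta e_j .$$

**The step $a_0$ is admissible.** Take $v_j=\langle e_j,\Pi_\theta E\rangle$. Then $y=\langle\theta,E\rangle$ satisfies $\dot y=\sum_j\gamma_jv_j^2\ge0$ on $T_{a_0}$. Along a complete orbit in $\{\dot y=0\}$ the control terms vanish, so $\theta_3$ is constant.

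Such an orbit cannot lie in $\mathcal C$. There $\theta$, $E$ and $\Pi_\theta E$ would rotate together at a constant nonzero speed. The horizontal part of $\Pi_\theta E$ is nonzero, since $\langle E,\Pi_\theta E\rangle=1-y^2\ge\theta_3^2>0$. So $v_1$ would vanish only at isolated times, while the orbit would spend an interval of time in $Q$. This contradicts $\dot y=0$.

The orbit therefore lies outside $\mathcal C$. There $\dot y=0$ gives $v_1=v_2=0$, hence $y^2=1$, $\theta_3=0$ and $b=-1$. By LaSalle's principle, $\dot\rho\to-1$ along every solution.

By compactness there is $T$ such that, along every solution, $\rho$ has dropped by at least $1$ at some time in $[0,T]$. Since $|\dot\rho|\le1$, iteration shows that $\rho$ never exceeds its initial value by more than $T$. Thus the origin is globally asymptotically stable.

**An estimate independent of the feedback.** Let $a\in\mathcal A$, and take a certificate with smooth $v$. In $\mathcal C$,
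$$\frac{dz}{d\rho}=i\omega z+r(z,\rho),$$
where $r$ is smooth, real, $a$-periodic in $\rho$, and zero outside $Q$. Thus $w=e^{-i\omega\rho}z$ is constant while $z\notin Q$.

Consider an interval of length at most $\pi/(2\omega)$ on which the solution stays in $\mathcal C$. Suppose first that $|z|\ge10\delta$ on it. If the solution meets $\overline Q$, let $\rho_1\le\rho_2$ be the first and last instants at which it does.

An excursion outside $\overline Q$ between these instants would be an arc of a circle centered at $0$, of angle at most $\pi/2$. Its ends make angles less than $\pi/8$ with the real axis, so both lie near the same half-axis. Each closed disc containing one of the ends also contains the point where the circle meets that half-axis. The two discs therefore coincide and contain the arc, a contradiction. Hence the solution stays in one closed disc on $[\rho_1,\rho_2]$.

In that disc $\operatorname{Re}z$ has a constant sign and $|\operatorname{Re}z|\ge|z(\rho_1)|/2$. Since $r$ is real, $(\operatorname{Im}z)'=\omega\operatorname{Re}z$. The disc has diameter $3\delta$, so $\omega(\rho_2-\rho_1)|z(\rho_1)|\le6\delta$. The change of $w$ over the interval is thus at most
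$$|z(\rho_2)-z(\rho_1)|+\omega(\rho_2-\rho_1)|z(\rho_1)|\le9\delta .$$

In the general case, split the interval at the first and last visits to $\{|z|\le10\delta\}$. The change of $w$ is then at most $9\delta+20\delta+9\delta$. Consequently, as long as the solution remains in $\mathcal C$,
$$|w(\rho)-w(0)|\le D(a):=38\,\delta\,\lceil2\omega a/\pi\rceil,\qquad0\le\rho\le a .$$

**Exclusion of $Z$.** Suppose that
$$D(a)<\tfrac14|\sin(\omega a/2)|. \tag{15}$$
Solutions with $|z(0)|\le1/4$ then stay in the interior of $\mathcal C$ up to $\rho=a$. Their return map has the form $z\mapsto e^{i\omega a}z+\Lambda(z)$, with $\Lambda$ continuous and $|\Lambda|\le D(a)$. By Brouwer's theorem, $\Lambda/(1-e^{i\omega a})$ has a fixed point in $\{|z|\le1/4\}$. This gives an $a$-periodic solution along which $W$ increases by $a$ in each period, contradicting (3). So no admissible step satisfies (15).

For small $\delta$, (15) holds on the compact set
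$$\big(Z\cap[a_0/4,\infty)\big)\cup[a_0/4,a_0/2].$$
Every positive $a<a_0/4$ has an integer multiple in $[a_0/4,a_0/2]$, so it is excluded by Proposition 2. Hence $\mathcal A\cap Z=\emptyset$. The statement on Filippov solutions follows from Proposition 3. ∎
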